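# Overloaded Blind Deconvolution and Demixing with a Shared Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** In separable blind deconvolution and demixing, $S$ sources share one code of dimension $N$ and reach the receivers through normalized kernels of $K$ taps. The method of Weitzner and Giryes uses about $S$ receivers and requires $S\le\min\{K,N\}$. We study the cost of admitting more than $N$ sources. Messages and kernels are random unit vectors, and $K,S$ are polynomially bounded in $N$. For each fixed $j\ge2$, once $S\gg N^{2j-3}\log N$, every decoder needs order $K^{j-2}S^{2j}/N^{2j-1}$ receivers to reach a constant correlation with the messages, even without noise. With a Gaussian code and $L\le KN/\log^3N$ samples per receiver, this bound grows by the factor $(KN/L)^{2j}$. An exhaustive-search decoder attains these bounds up to constants when $N\le S\ll N^{2j-1}$ and either $L\ge KN$ or $\max\{2K,N\sqrt K\log^3N\}\le L\le KN/\log^3N$.

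## I. Introduction

Suppose that many devices transmit at once, and that each receiver hears the sum of their signals through unknown channels. Receiver $r$ then records
$$\sum_{s\in[S]}x_s\circledast w_{rs},\qquad r\in[R], \tag{1}$$
and we wish to find the signals $x_s$ without knowing the kernels $w_{rs}$. It is customary to place the signals and kernels in known subspaces, of dimensions $N$ and $K$. Convex programming solves this problem for one source [2], and for several sources that have different codes [3], [4]. Several receivers were considered in [5].

Weitzner and Giryes [1] let all sources use the same code. Each receiver recovers a rank-$S$ matrix on its own, and the unit norms of the messages and kernels are then used to separate the sources. They conjecture that $R=S$ receivers suffice. Their second stage needs these $N\times K$ matrices to have rank $S$, so it stops at $S=\min\{K,N\}$. Yet a shared code is most attractive when the devices are many and their messages are short. We ask whether a better decoder could keep $R$ linear in $S$ in this overloaded regime.

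The closest results concern independent component analysis (ICA), to which the model reduces when $K=1$ and $L\ge N$. Auddy and Yuan [6] found the optimal sample complexity of ICA for $S=N$. Anandkumar, Ge and Janzamin [7] recover $S\approx N^2$ random components from about $S^{2.5}$ samples, given a good initialization. This agrees with our rate $S^4/N^3$ at that point. Anderson *et al.* [8] proved exponential lower bounds for noisy ICA in low dimension, and Wang and Seigal [9] studied identifiability from the exact distribution. These works have no counterpart of the kernel length $K$ or of the number of samples $L$.

**Contribution.** We prove that no decoder keeps $R$ linear in $S$ beyond $S\approx N\log N$. In the ranges stated in the abstract, the optimal number of receivers has order
$$NK^{j-2}\Big(\frac{SK}{\min\{L,KN\}}\Big)^{2j},\qquad N^{2j-3}\log N\ll S\ll N^{2j-1}.$$
It therefore jumps by a polynomial factor near $S=N^3,N^5,\dots$. After the first jump, longer kernels make the problem harder even if each receiver knows its whole matrix.

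The principle that the first informative moment sets the sample complexity is known from orbit recovery in strong Gaussian noise [10]. Our measurements have no noise, and the main step is to show that the interference between the sources plays the same role. We combine this step with the covering argument of Yang and Barron [11]. The decoder uses a variant of Good's formula for cumulants [12].

**Notations.** We write $[S]=\{1,\dots,S\}$ and $(K)_n=K(K+1)\cdots(K+n-1)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|f\|_q$ is the $L^q$ norm of a random variable. The projection onto symmetric tensors of order $k$ is $\mathsf S_k$. Constants in $\lesssim$ and $O(\cdot)$ depend only on the fixed parameters $j,\omega,\delta$, and $o(1)$ refers to $N\to\infty$. The standard facts (T1)–(T6) are stated in App. A.

## II. The problem setup

We use the model of [1], with the kernel subspace of its experiments. Let $x_s=Cm_s$ and $w_{rs}=Bh_{rs}$. The matrix $C\in\mathbb C^{L\times N}$ has independent standard complex Gaussian entries, and $B$ consists of the first $K\le L$ standard basis vectors. The messages $m_s\in\mathbb C^N$ and the kernel coefficients $h_{rs}\in\mathbb C^K$ are independent and uniform on the unit spheres. Set $M=[m_1,\dots,m_S]$ and $\xi_{rs}=\sqrt Kh_{rs}$.

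Let $\hat C,\hat B$ be the unitary DFTs of $C,B$. Then $\hat C$ is again standard Gaussian, and the rows $b_l^*$ of $\hat B$ satisfy $\sum_lb_lb_l^*=I$ and $\|b_l\|^2=K/L$. Up to a known factor, the DFT of (1) is
$$y_r=\sum_sA_{m_s}\xi_{rs}=\mathcal A(Z_r),\qquad A_m=\operatorname{diag}(\hat Cm)\hat B,\qquad Z_r=\sum_sm_s\otimes\xi_{rs}, \tag{2}$$
where $\mathcal A:\mathbb C^N\otimes\mathbb C^K\to\mathbb C^L$ is linear.

If $L\ge KN$, then $\mathcal A$ is almost surely injective. Indeed, any $K$ rows of $\hat B$ are independent. Thus $\mathcal A$ is injective when every standard basis vector appears $K$ times as a row of $\hat C$, and hence for almost every $\hat C$.

A decoder sees $C,y_1,\dots,y_R$ and returns $S$ unit vectors $\hat m_t$. Their order and phases cannot be determined, so we measure success by the overlap
$$\operatorname{ov}(\hat M,M)=\frac1S\sum_s\max_t|\hat m_t^*m_s|^2 .$$

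Let $D=L$ if $L\le KN/\log^3N$, and $D=KN$ otherwise. Define
$$\epsilon=\frac{D}{SK},\qquad R_j=NK^{j-2}\epsilon^{-2j}. \tag{3}$$

The normalization of the kernels enters through one function. For $\xi$ distributed as $\xi_{rs}$, unitary invariance gives $\mathbb E(\xi\xi^*)^{\otimes n}=K^nn!\,\mathsf S_n/(K)_n$. Hence
$$\mathbb E\,e^{u^*\xi+\xi^*v}=\phi(u^*v),\qquad \phi(z)=\sum_{n\ge0}\frac{(Kz)^n}{n!\,(K)_n}. \tag{4}$$
We write $\psi(z)=e^{-z}\phi(z)$, and $\log\psi(z)=\sum_{k\ge2}\kappa_kz^k$ near zero.

## III. Message recovery with more sources than code dimensions

### A. Exact recovery

We first explain why approximate recovery is the right goal.

**Proposition 1.** *Let $S\ge\frac{2K}{2K-1}N$, and let $R$ and $L$ be arbitrary. Almost surely, every $M'$ close enough to $M$ yields the same measurements with suitable unit-norm kernels.*

*Proof.* Consider the map $H\mapsto MH^T$ on $K\times S$ matrices with unit columns. A functional $\operatorname{Re}\operatorname{Tr}(Y^*\cdot)$ annihilates the range of its differential exactly when $M^*Y=\operatorname{diag}(\lambda)H^T$ for a real vector $\lambda$. Let $p_s\in\mathbb C^{S-N}$ be the columns of a matrix whose kernel is the range of $M^*$. Then $\sum_s\lambda_sp_sh_s^T=0$.

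Up to positive factors, the $p_s$ can be taken to be independent Gaussian vectors. Rank-one matrices span $\mathbb C^{(S-N)\times K}$ over $\mathbb R$, and $S\le2K(S-N)$. So the matrices $p_sh_s^T$ are almost surely independent over $\mathbb R$, which gives $\lambda=0$ and $Y=0$. The differential is therefore onto, and the implicit function theorem applies at each receiver. ∎

### B. Approximate recovery

Fix $j\ge2$ and an accuracy $\delta\le1/100$, and put $\eta=\delta/(3j)$. Choose a deterministic set $\mathcal N$ of $e^{O(N)}$ unit vectors such that each unit vector $m$ has $|a^*m|^2\ge1-\eta$ for some $a\in\mathcal N$.

To each candidate $a$ we attach a Hermitian matrix $\Theta_a$. If $L\ge KN$, we first invert $\mathcal A$, so that (2) holds with $A_m=m\otimes I_K$, and we take $\Theta_a=aa^*\otimes I_K$. Otherwise we take
$$\Theta_a=(1-K/L)^{-1}\operatorname{diag}(\hat Ca)\big(\hat B\hat B^*-\tfrac KLI\big)\operatorname{diag}(\hat Ca)^* .$$
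Let $f_a(m)=\mathbb E_h(h^*A_m^*\Theta_aA_mh)^j$, where $h$ is a uniform unit vector. We call $a$ *regular* if
$$\|\Theta_a\|_F^2\le12K,\qquad \big\|f_a(m)-|a^*m|^{2j}\big\|_2\le N^{-j}(\log N)^{-1/2}, \tag{5}$$
where the second norm is over a uniform $m$. The decoder can check (5), since it knows $C$. It has two stages.

1. *Local statistics.* Split the receivers into groups of $j$. With $\zeta=e^{2\pi i/j}$, a group with measurements $y_1,\dots,y_j$ computes, for each regular $a\in\mathcal N$,
$$X_a=\frac{\operatorname{Re}\mathcal Q_a^{\,j}}{j!\,j\,\kappa_j(K)_j},\qquad \mathcal Q_a=\Big(\sum_{t\in[j]}y_t\Big)^*\Theta_a\Big(\sum_{t\in[j]}\zeta^ty_t\Big).$$
2. *Vector recovery.* Let $\hat F(a)$ be the median-of-means estimate of $\mathbb EX_a$ over the groups, minus $S\,\mathbb E_mf_a(m)$. Keep the candidates with $\hat F(a)\ge1-2j\eta$. Return a maximal subset of them whose pairwise inner products have modulus at most $1/2$.

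### C. Recovery limits and guarantees

Our main result applies to every decoder, whatever its running time.

**Theorem 2.** *Fix an integer $j\ge2$ and $\omega\ge1$. Let $N\ge2$ and $K,S\le N^\omega$. Then every decoder satisfies*
$$\mathbb E\operatorname{ov}(\hat M,M)\lesssim\frac R{R_j}+\frac{N^{2j-3}\log N}{S}+\frac1{\sqrt N}. \tag{6}$$
*With $D=KN$ in (3), the bound holds for arbitrary fixed matrices $B$ and $C$.*

The bound also holds with independent additive noise, since a decoder could add such noise itself.

**Theorem 3.** *Fix $j\ge2$, $\omega\ge1$ and $0<\delta\le1/100$. There is $c>0$ such that the following holds for large $N$. Assume that $K\le N^\omega$, that $N\le S\le cN^{2j-1}$, and that*
$$L\ge KN\qquad\text{or}\qquad\max\{2K,\,N\sqrt K\log^3N\}\le L\le KN/\log^3N. \tag{7}$$
*If $R\ge R_j/c$, then with probability $1-O(1/N)$ the decoder of Section III-B returns $S$ vectors which, after reordering, satisfy $|\hat m_s^*m_s|^2\ge1-\delta$ for all $s$.*

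Thus, under (7) and for $N^{2j-3}\log N\ll S\ll N^{2j-1}$, a constant factor in $R$ separates overlap at most $\delta$ from accurate recovery of every message. Table I lists the first cases.

**Table I.** Optimal order of the number of receivers, for $K$ polynomially bounded in $N$.

| Sources | $L\ge KN$ | Extra factor in the second range of (7) |
|---|---|---|
| $N\log N\ll S\ll N^3$ | $S^4/N^3$ | $(KN/L)^4$ |
| $N^3\log N\ll S\ll N^5$ | $KS^6/N^5$ | $(KN/L)^6$ |
| $N^5\log N\ll S\ll N^7$ | $K^2S^8/N^7$ | $(KN/L)^8$ |

For example, when $L\ge KN$, order $N^9$ receivers suffice for $cN^3$ sources. After $S$ grows by a factor of order $\log N$, at least order $KN^{13}$ receivers are necessary.

## IV. Proof of the main theorem

We reveal to the decoder the first $j-1$ moment tensors of the messages. They have too few entries to determine $M$. We then show that, given these tensors, each receiver adds little information. For this we bound the density of the measurements relative to a Gaussian, and build a reference law from the revealed tensors.

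### A. Preliminary definitions

We may assume that $N$ is large and $S\ge N^{2j-3}\log N$, as otherwise (6) is trivial. Put
$$\Delta=SK^{2-j}\epsilon^{2j}=SN/R_j,\qquad\omega'=3j\omega .$$
Since $1/S\le\epsilon\le N/S$, we have $N^{-\omega'}\le\Delta$. We call a quantity *negligible* if it is $O(N^{-\omega'})$. The next two lemmas are proven in App. B.

**Lemma 4 (Kernels).** *For $k\ge2$, we have $(K+1)^{1-k}\le k|\kappa_k|\le(16/K)^{k-1}$. Moreover, for an absolute constant $c_0>0$,*
$$|\psi(z)|^2e^{-\rho}\le(1+\rho/K)^{-c_0K}\qquad\text{for all }z\in\mathbb C,\ \rho\ge2|z|. \tag{8}$$

**Lemma 5 (Code).** *Let $L\le KN/\log^3N$, and let $P$ be the orthogonal projection onto $\operatorname{Range}(\mathcal A^*)$. With probability $1-O(1/N)$,*
$$\tfrac{KN}{2L}I\preceq\mathcal A\mathcal A^*\preceq\tfrac{2KN}LI,\qquad\|\operatorname{Tr}_NP\|\le4L/K,$$
*where $\operatorname{Tr}_N$ is the partial trace over $\mathbb C^N$.*

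**Observation space.** If $D=KN$, let $\mathcal V=\mathbb C^N\otimes\mathbb C^K$. Otherwise, fix a code that satisfies Lemma 5 and let $\mathcal V=\operatorname{Range}(\mathcal A^*)$. In both cases the projection $P$ onto $\mathcal V$ has rank $D\ge K$, and $\|\operatorname{Tr}_NP\|\le4D/K$. We give the decoder the vectors $PZ_r$, which determine the $y_r$. Given $M$, they are independent with a common law $\mathbb P_M$.

**Summary of the messages.** Let $T_k=\sum_s(m_sm_s^*)^{\otimes k}$. For $k<j$, round $T_k$ to a Hermitian matrix $\tilde T_k$ on a grid, so that
$$\|\tilde T_k-T_k\|_F\le N^{-\omega'}(NK)^{-j},\qquad\tilde T_1\succeq T_1. \tag{9}$$
The second condition is met by rounding more finely and adding a fixed small multiple of $I$. The summary $\Omega=(\tilde T_1,\dots,\tilde T_{j-1})$ has $O(N^{2j-2})$ entries, each taking $N^{O(1)}$ values. Its entropy is therefore $O(N^{2j-2}\log N)$.

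**Spread messages.** Let $\nu\le1/8$ be a small absolute constant, fixed in Section IV-C. We call $M$ *spread* if
$$T_1\succeq\frac S{2N}I,\qquad\Big\|\sum_{s\in J}m_sm_s^*\Big\|\le\frac{\nu S}N\quad\text{whenever }|J|\le\theta S. \tag{10}$$
Choose $\theta>0$ with $\theta\log(e/\theta)$ small compared with $\nu$. Since $S/N\to\infty$, (T4) and a union bound show that $M$ is spread with probability $1-O(e^{-N})$.

**Transform of the measurements.** For spread $M$, let $\gamma$ be the circular Gaussian law on $\mathcal V$ with covariance $\Gamma=P(\tilde T_1\otimes I)P$. Let $U,V\in\mathcal V$ be independent circular Gaussian vectors with covariance $\Gamma^{-1}$, and set
$$u_s=(m_s^*\otimes I)U,\quad v_s=(m_s^*\otimes I)V,\quad z_s=u_s^*v_s,\quad\rho_s=\|u_s\|^2+\|v_s\|^2 .$$
Define the polynomials
$$g_1=U^*\big((T_1-\tilde T_1)\otimes I\big)V,\qquad g_k=\kappa_k\sum_sz_s^k\quad(k\ge2).$$
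By (4),
$$\Psi(U,V):=\int e^{U^*x+x^*V-U^*\Gamma V}\,d\mathbb P_M(x)=e^{g_1}\prod_s\psi(z_s). \tag{11}$$
By (T2), if $\|\Psi\|_2<\infty$, then $\mathbb P_M$ has a density $p\in L^2(\gamma)$ whose transform is $\Psi$.

**Norms of the polynomials.** The law of $(U,V)$ depends on $M$. To average over $M$, we use the $L^2$ norm $\|\cdot\|_\circ$ in which $U,V$ have the fixed covariance $\frac{2N}SI\succeq\Gamma^{-1}$. A polynomial $f$ in $(\bar U,V)$ is unchanged by averaging over an independent circular Gaussian shift. So Jensen's inequality gives $\|f\|_2\le\|f\|_\circ$.

For $k\ge2$, let $\bar g_k=\mathbb E_Mg_k$, where the average is taken with $U,V$ fixed. Define
$$J_{st}=\tfrac{2N}S(m_s^*\otimes I)P(m_t\otimes I),\qquad\epsilon_s^2=\|J_{ss}\|_F^2/K .$$

**Lemma 6.** *For each fixed $k\ge2$,*
$$\mathbb E_M\epsilon_s^{2k}\lesssim\epsilon^{2k},\qquad\mathbb E_M\|g_k-\bar g_k\|_\circ^2\lesssim SK^{2-k}\epsilon^{2k},\qquad\|\bar g_k\|_\circ^2\lesssim\epsilon^k(SK)^{2-k}.$$

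*Proof.* A uniform unit vector in $\mathbb C^N$ satisfies
$$\mathbb E|m^*Xm|^2=\frac{|\operatorname{Tr}X|^2+\|X\|_F^2}{N(N+1)}. \tag{12}$$
Applying this to the $N\times N$ blocks of $P$ gives
$$\mathbb E\|J_{ss}\|_F^2\le4S^{-2}\big(\|\operatorname{Tr}_NP\|_F^2+D\big)\le20K\epsilon^2 .$$
For $s\ne t$, independence gives $\mathbb E\|J_{st}\|_F^2=4D/S^2$. By (T1), higher moments obey the corresponding bounds. This proves the first claim.

Put $\Pi_s=\frac{2N}SP(m_sm_s^*\otimes I)P$. A standard complex Gaussian vector $g$ has $\mathbb E(gg^*)^{\otimes k}=k!\,\mathsf S_k$. Therefore
$$\langle z_s^k,z_t^k\rangle_\circ=k!^2\operatorname{Tr}\big(\mathsf S_k(\Pi_s\Pi_t)^{\otimes k}\big)\le k!^2(\operatorname{Tr}\Pi_s\Pi_t)^k=k!^2\|J_{st}\|_F^{2k}.$$
The summands of $g_k$ are independent, and $\kappa_k^2\lesssim K^{2-2k}$. The case $s=t$ thus bounds the variance by $O(SK^{2-2k}(K\epsilon^2)^k)$. The case $s\ne t$ bounds $\|\bar g_k\|_\circ^2$ by $O(S^2K^{2-2k}(D/S^2)^k)$. Substitute $D=\epsilon SK$. ∎

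### B. A sufficient condition for failure

**Lemma 7.** *Let $\mathcal E$ be an event determined by $M$. Suppose that there are laws $\mathbb Q_\Omega$, depending only on the summary, with $\mathbb E[1_{\mathcal E}\operatorname{KL}(\mathbb P_M\|\mathbb Q_\Omega)]\lesssim\Delta$. Then*
$$\mathbb E\operatorname{ov}(\hat M,M)\lesssim\frac R{R_j}+\frac{N^{2j-3}\log N}S+\frac{\log N}N+\mathbb P(\mathcal E^c).$$

*Proof.* Replace the observations by zero outside $\mathcal E$. This changes the expected overlap by at most $\mathbb P(\mathcal E^c)$. Now reveal $\Omega$ and $1_{\mathcal E}$. Conditional mutual information is at most the average divergence from any reference law that depends only on the revealed variables. Hence
$$I(M;\hat M)\lesssim N^{2j-2}\log N+R\Delta .$$

For a fixed unit vector $a$ we have $\mathbb E(N|a^*m_s|^2)^n\le n!$, and so $\mathbb Ee^{N|a^*m_s|^2/2}\le2$. Thus every fixed list $\hat M$ satisfies $\mathbb E_Me^{SN\operatorname{ov}(\hat M,M)/2}\le(2S)^S$. The variational formula for relative entropy gives
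$$\tfrac12SN\,\mathbb E\operatorname{ov}(\hat M,M)\le I(M;\hat M)+S\log(2S).$$
Divide by $SN$. ∎

### C. Bounding the transform

We give $\mathcal V^2$ the squared norm $\rho=U^*\Gamma U+V^*\Gamma V$. The density of $(U,V)$ is then proportional to $e^{-\rho}$. By (9) and (10),
$$\rho/2\le\sum_s\rho_s\le\rho,\qquad\sum_{s\in J}\rho_s\le2\nu\rho\quad(|J|\le\theta S). \tag{13}$$

**Lemma 8.** *There is an absolute constant $c_2\ge5$ with the following property. Let $M$ be spread, let $\mathcal B=\{\rho\le c_2NK\}$, and put $\beta=\|g_1\|_2^2+\|g_2\|_2^2+\sum_s\epsilon_s^4$. Then, with expectations over $U,V$,*
$$\log\mathbb E\big[1_{\mathcal B}|\Psi|^{2t}\big]\lesssim\beta\quad(t=1,2),\qquad\mathbb E\big[1_{\mathcal B^c}|\Psi|^2\big]\le e^{-NK}.$$

*Proof.* *1) A smooth majorant.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ below $1/32$ and $0$ above $1/16$. Define
$$\ell(u_s,v_s)=\chi(\rho_s/K)\,2\operatorname{Re}\log\psi(z_s)+\big(1-\chi(\rho_s/K)\big)\rho_s .$$
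Where $\chi\ne0$ we have $|z_s|\le K/32$, so the series for $\log\psi$ converges by Lemma 4. By (8), $|\psi(z_s)|^2\le e^{\ell(u_s,v_s)}$. Consequently
$$|\Psi|^2\le e^F,\qquad F=2\operatorname{Re}g_1+\sum_s\ell(u_s,v_s).$$

Consider the rescaled function $K^{-1}\ell(\sqrt Ku,\sqrt Kv)$. It vanishes to fourth order at zero and equals $\|u\|^2+\|v\|^2$ outside the unit ball. By Lemma 4, its derivatives up to order four are bounded on that ball, uniformly in $K$. So, for an absolute constant $c_1$,
$$\|\nabla^2\ell\|\le c_1\min\{1,\rho_s/K\}. \tag{14}$$
Let $\ell'=\ell-2\operatorname{Re}(\kappa_2z_s^2)$. For $\rho_s\le K/32$ we differentiate the series, and otherwise we use $\|\nabla\ell\|\le c_1\sqrt{\rho_s}$. This gives
$$\|\nabla\ell'\|^2\lesssim K^{-4}|z_s|^4\rho_s+K^{-3}\rho_s^4\,1_{\{\rho_s>K/32\}}. \tag{15}$$
We now fix $\nu=\min\{1/8,1/(12c_1)\}$, which also fixes $\theta$.

*2) Outside the ball.* Since $\tilde T_1\succeq T_1$,
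$$2\operatorname{Re}g_1-\rho+\sum_s\rho_s=-(U+V)^*\big((\tilde T_1-T_1)\otimes I\big)(U+V)\le0 .$$
By (13), removing the $\lfloor\theta S\rfloor$ largest $\rho_s$ leaves a sum of at least $\rho/4$. So at least $\theta S$ indices have $\rho_s\ge\rho/(4S)$. With $c_3=c_0\theta/4$, (8) gives
$$|\Psi|^2e^{-\rho}\le\Big(1+\frac{\rho}{4SK}\Big)^{-c_0\theta SK}\le\Big(\frac{4NK}{c_3\rho}\Big)^{4NK}.$$
The last step uses $c_0\theta S\ge4N$ and the fact that $(1+x/n)^{-n}$ decreases in $n$.

The variable $\rho$ has density $e^{-\rho}\rho^{2D-1}/(2D-1)!$. For $\rho\ge2NK$, this is at most $e^{-\rho}(e\rho/(2NK))^{2NK}$. Substituting $\rho=xNK$, we get
$$\mathbb E\big[1_{\mathcal B^c}|\Psi|^2\big]\le NK\int_{c_2}^\infty\Big(\frac{8e}{c_3^2x}\Big)^{2NK}dx\le e^{-NK}$$
for a large absolute $c_2$. A Chernoff bound also gives $\mathbb P(\mathcal B^c)\le e^{-NK}$.

*3) Inside the ball.* At a point of $\mathcal B$, at most $c_2N/\nu\le\theta S$ indices have $\rho_s>\nu K$. Take the second derivative of $\sum_s\ell(u_s,v_s)$ in a unit direction, and apply (13) to that direction. By (14), these indices contribute at most $2c_1\nu$, and the others at most $c_1\nu$. The Hessian of $\operatorname{Re}g_1$ is $o(1)$. Hence $\nabla^2(tF)\preceq I$ on $\mathcal B$ for $t=1,2$.

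For $x,x'\in\mathcal B$, Taylor's formula now yields
$$tF(x')\le tF(x)+\tfrac12\|t\nabla F(x)\|^2+\|x'-x\|^2 .$$
Let $\mu$ be the law of $(U,V)$ conditioned on $\mathcal B$, and let $\mu'\propto e^{tF}\mu$. Average the last inequality over the coupling in (T3). We obtain
$$\log\mathbb E_\mu e^{tF}=\mathbb E_{\mu'}[tF]-\operatorname{KL}(\mu'\|\mu)\le t\,\mathbb E_\mu F+2\,\mathbb E_\mu\|\nabla F\|^2. \tag{16}$$

It remains to bound the right side. The covariance of $u_s$ and of $v_s$ is at most $J_{ss}$. Therefore $\mathbb E\rho_s\le4KN/S\le K/64$, $\operatorname{Var}\rho_s\le2K\epsilon_s^2$ and $\mathbb E|z_s|^2\le K\epsilon_s^2$. By (T1),
$$K^{-4}\mathbb E\big[|z_s|^4\rho_s\big]\lesssim\epsilon_s^4,\qquad K^{-3}\mathbb E\big[\rho_s^41_{\{\rho_s>K/32\}}\big]\lesssim K^{-3}\mathbb E|\rho_s-\mathbb E\rho_s|^4\lesssim\epsilon_s^4. \tag{17}$$
Passing from $\mathbb E$ to $\mathbb E_\mu$ costs at most a factor $2$ for nonnegative functions.

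Multiplying $V$ by a phase preserves $\mu$ and every $\rho_s$, and rotates $g_1$ and every $z_s$. So only the terms $(1-\chi)\rho_s$ contribute to $\mathbb E_\mu F$, and (17) gives $\mathbb E_\mu F\lesssim\sum_s\epsilon_s^4$.

Finally, write $F=2\operatorname{Re}(g_1+g_2)+\sum_s\ell'(u_s,v_s)$. By (T1), the gradient of the polynomial part has mean square $O(\|g_1\|_2^2+\|g_2\|_2^2)$. The map $(U,V)\mapsto(u_s,v_s)_s$ is a contraction by (13). The squared gradient of the other part is thus at most $\sum_s\|\nabla\ell'(u_s,v_s)\|^2$, whose mean is $O(\sum_s\epsilon_s^4)$ by (15) and (17). The right side of (16) is therefore $O(\beta)$. ∎

### D. Constructing the reference law

**Lemma 9.** *The hypothesis of Lemma 7 holds with $\mathbb P(\mathcal E^c)\lesssim N^{-1/2}$.*

*Proof.* For $k\ge2$, the polynomial $g_k$ is a linear function of $T_k$. For $2\le k<j$, let $\tilde g_k$ be its value at $\tilde T_k$. We have $|g_k-\tilde g_k|\le\|T_k-\tilde T_k\|_F(\|U\|\|V\|)^k$, and similarly for $|g_1|$. By (9), $\|g_1\|_2$ and $\|g_k-\tilde g_k\|_2$ are negligible.

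*1) The case $S\epsilon^2>1$.* Here $S<N^2$, so $j=2$. Let $\mathcal E$ be the event that $M$ is spread, and take $\mathbb Q_\Omega=\gamma$. By Jensen's inequality, (T2) and Lemma 8,
$$\operatorname{KL}(\mathbb P_M\|\gamma)\le\log\|\Psi\|_2^2\lesssim\beta+e^{-NK}.$$
By Lemma 6, the mean over $\mathcal E$ is $O(S\epsilon^4+\epsilon^2)=O(\Delta)$.

*2) The case $S\epsilon^2\le1$.* Here $\epsilon^2\le1/N$. Put $d=\lceil4\omega'+8\omega\rceil$. Let $\mathcal E$ be the event that $M$ is spread and
$$\max_s\epsilon_s\le N^{-1/3},\qquad\sum_s\epsilon_s^4\le1,\qquad\max_{2\le k\le d}\|g_k\|_\circ\le N^{-1/4}.$$
Lemma 6 and Markov's inequality give $\mathbb P(\mathcal E^c)\lesssim N^{-1/2}$. Fix $M\in\mathcal E$, and set
$$G=\sum_{k=1}^dg_k,\qquad\tilde G=\sum_{k=2}^{j-1}\tilde g_k+\sum_{k=j}^d\bar g_k,\qquad e_d(x)=\sum_{n=0}^d\frac{x^n}{n!}.$$
Both $\|G\|_2$ and $\|\tilde G\|_2$ are $O(N^{-1/4})$. The polynomial $\tilde G$ depends only on $\Omega$.

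We claim that $\|\Psi-e_d(G)\|_2$ is negligible. Let $\mathcal G$ be the subset of $\mathcal B$ on which $|G|\le1$ and $|z_s|\le KN^{-1/4}$ for all $s$. On $\mathcal G$, (11) and Lemma 4 give
$$|\Psi-e_d(G)|\lesssim SKN^{-d/4}+|G|^{d+1},$$
which is negligible in $L^2$ by (T1). Also by (T1), $\mathbb P(\mathcal G^c)$ decays faster than every power of $N$. On $\mathcal G^c$ we apply Cauchy–Schwarz, using $\|e_d(G)\|_4\lesssim1$ and the bound $\|1_{\mathcal B}\Psi\|_4\lesssim1$ of Lemma 8. The same lemma bounds the remaining term $1_{\mathcal B^c}\Psi$. This proves the claim.

Hölder's inequality and (T1) give $\|e_d(G)-e_d(\tilde G)\|_2\lesssim\|G-\tilde G\|_2$. Let $q$ be the real part of the polynomial whose transform is $e_d(\tilde G)$. By (T2), in $L^2(\gamma)$,
$$\|p-q\|_2\lesssim\|G-\tilde G\|_2+N^{-\omega'},\qquad\|q-1\|_2\lesssim N^{-1/4}.$$

The polynomial $q$ may take negative values, so we set $q_+=\max\{q,1/2\}$ and $\mathbb Q_\Omega\propto q_+\gamma$. Since $|q_+-q|\le|q-1|1_{\{|q-1|>1/2\}}$ and $q$ has bounded degree, (T1) shows that $\|q_+-q\|_2$ is negligible. Using $\log x\le x-1$ twice,
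$$\operatorname{KL}(\mathbb P_M\|\mathbb Q_\Omega)=\int p\log\frac p{q_+}\,d\gamma+\log\int q_+\,d\gamma\le\int\frac{(p-q_+)^2}{q_+}\,d\gamma\le2\|p-q_+\|_2^2 .$$
Averaging over $M$ and applying Lemma 6, we conclude that
$$\mathbb E\big[1_{\mathcal E}\operatorname{KL}(\mathbb P_M\|\mathbb Q_\Omega)\big]\lesssim N^{-2\omega'}+\sum_{k=j}^dSK^{2-k}\epsilon^{2k}\lesssim\Delta.\qquad∎$$

### E. Proof of Th. 2

Lemmas 7 and 9 give (6) for the fixed observation space. When $D<KN$, the codes excluded by Lemma 5 add $O(1/N)$ to the expected overlap. When $D=KN$, the decoder was given the $Z_r$ themselves, so no property of $B$ or $C$ was used. ∎

## V. Proof of the recovery guarantee

We show that the local statistics estimate $\sum_sf_a(m_s)$, and that this sum is unusually large only near a message.

**Lemma 10.** *With probability $1-O(1/N)$ over $C$ and $M$, every regular $a$ satisfies*
$$\mathbb E[X_a\mid C,M]=\sum_sf_a(m_s),\qquad\operatorname{Var}(X_a\mid C,M)\lesssim R_j/N .$$

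*Proof.* Put $Y=\sum_t\zeta^ty_t$, $Y'=\sum_ty_t$ and $\Lambda_s=A_{m_s}A_{m_s}^*$. By (4),
$$\mathbb Ee^{u^*Y+Y'^*v}=\prod_{t\in[j]}\prod_s\phi(\zeta^tu^*\Lambda_sv)=1+j\kappa_j\sum_s(u^*\Lambda_sv)^j+\text{terms of higher degree},$$
because $\sum_t\zeta^{tk}=0$ for $0<k<j$. Comparing terms of degree $j$ in both $\bar u$ and $v$ gives
$$\mathbb E(YY'^*)^{\otimes j}=j!^2j\kappa_j\sum_s\mathsf S_j\Lambda_s^{\otimes j}.$$
Take the trace against $\Theta_a^{\otimes j}$, and use $\operatorname{Tr}(\mathsf S_jW^{\otimes j})=\frac{(K)_j}{j!}\mathbb E_h(h^*Wh)^j$ with $W=A_{m_s}^*\Theta_aA_{m_s}$. This gives the mean.

The covariance of $y_t$ is $\mathcal A(MM^*\otimes I)\mathcal A^*$, with $\mathcal A=I$ after inversion. By (T4) and Lemma 5, its norm is $O(1/\epsilon)$ with the stated probability. The variable $\mathcal Q_a$ is a quadratic form in the $\xi_{ts}$. It has mean zero, and its matrix has Frobenius norm $O(\|\Theta_a\|_F/\epsilon)$. By (T1) and (5), $\mathbb E|\mathcal Q_a|^{2j}\lesssim K^j\epsilon^{-2j}$. Lemma 4 gives $j|\kappa_j|(K)_j\ge K$, so the variance of $X_a$ is $O(K^{j-2}\epsilon^{-2j})$. ∎

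**Lemma 11.** *Under (7), a fixed unit vector $a$ is regular with probability $1-O(N^{-2j})$.*

The proof is in App. B.

*Proof of Th. 3.* Let $o_a=\max_s|a^*m_s|^2$. We claim that, with probability $1-O(1/N)$, every regular $a\in\mathcal N$ satisfies
$$o_a^j-\eta\le\hat F(a)\le o_a+\eta. \tag{18}$$
There are three sources of error. For each, we use a deviation bound with $t=N+\log|\mathcal N|=O(N)$ and a union bound over $\mathcal N$.

First, Lemma 10 and (T6) show that $\hat F(a)$ is within $O(\sqrt{R_j/R})$ of $\sum_s(f_a(m_s)-\mathbb E_mf_a)$.

Second, fix $C$. The polynomial $f_a(m)-|a^*m|^{2j}$ has degree $2j$. By (5), (T1) and (T5), its centered sum over the messages is
$$O\big((\sqrt{SN}+N^j)N^{-j}(\log N)^{-1/2}\big)=o(1).$$

Third, consider the centered sum of the terms $|a^*m_s|^{2j}$. Call $s$ *large* if $|a^*m_s|^2>N^{-2/3}$. Replacing the large terms by zero changes the mean by at most $S(1-N^{-2/3})^{N-1}=o(1)$. By Bernstein's inequality, the truncated sum differs from its mean by
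$$O\big(\sqrt{S/N^{2j-1}}+N^{1-2j/3}\big).$$
By (T4) and a union bound, every set of at most $\lceil2N^{2/3}\rceil$ messages has Gram matrix $I+o(1)$. So there are fewer than $\lceil2N^{2/3}\rceil$ large indices, and their values $|a^*m_s|^2$ sum to at most $1+o(1)$. The large terms therefore contribute between $o_a^j-o(1)$ and $o_a+o(1)$.

The three errors total $O(\sqrt c)+o(1)$, which proves (18) for small $c$.

Each message $m_s$ has a candidate $a_s\in\mathcal N$ with $|a_s^*m_s|^2\ge1-\eta$, chosen independently of $C$. By Lemma 11, all the $a_s$ are regular with probability $1-O(1/N)$. By (18), they are all kept, and every kept candidate has $o_a\ge1-3j\eta=1-\delta$.

Distinct messages have inner products $o(1)$. So two kept candidates have an inner product of modulus above $1/2$ exactly when they are close to the same message. The decoder thus returns one candidate for each message. ∎

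## VI. Conclusion

Normalized kernels allow a shared code to carry many more sources than its dimension, but only approximately and with a superlinear number of receivers. For random messages and kernels and polynomially bounded dimensions, Theorems 2 and 3 give the order of this number under (7), outside logarithmic windows around $S=N,N^3,N^5,\dots$. The results do not address the conjecture of [1] in its own range $S\le\min\{K,N\}$.

We leave open the behavior inside these windows, and a matching decoder for values of $L$ outside (7). Our decoder examines exponentially many candidates, and an efficient one may need more receivers.

## Appendix A: Probabilistic tools

**(T1) Polynomials** [13], [14]. Let $f$ be a polynomial of degree $d$ in independent Gaussian vectors, or in independent uniform vectors on spheres. Then $\|f\|_q\le(q-1)^{d/2}\|f\|_2$ for $q\ge2$. In particular, all fixed moments of $f$ are comparable, with constants independent of the dimension. For the Gaussian density proportional to $e^{-\|x\|^2}$, the Hermite expansion gives $\mathbb E\|\nabla f\|^2\le2d\|f\|_2^2$. If $\xi$ stacks independent uniform vectors of norm $\sqrt K$ in $\mathbb C^K$, the Poincaré inequality gives $\operatorname{Var}(\xi^*T\xi)\lesssim\|T\|_F^2$.

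**(T2) Segal–Bargmann transform** [15]. With $\gamma,U,V$ as in Section IV-A, the map
$$p\mapsto\int p(x)e^{U^*x+x^*V-U^*\Gamma V}d\gamma(x)$$
is an isometry from $L^2(\gamma)$ onto the square-integrable entire functions of $(\bar U,V)$. It fixes the constants and is a bijection on the polynomials of degree at most $d$. If a bounded law has a square-integrable transform, the preimage is its density, by uniqueness of the Laplace transform.

**(T3) Transport inequality** [16]. Let $\mu$ have density proportional to $e^{-\|x\|^2}$ on a convex set. Every law $\mu'$ has a coupling with $\mu$ such that $\mathbb E\|x-x'\|^2\le\operatorname{KL}(\mu'\|\mu)$.

**(T4) Random unit vectors** [17, Ths. 5.39 and 5.58]. For $n$ independent uniform unit vectors in $\mathbb C^N$, with probability $1-O(e^{-t})$,
$$\Big\|\sum_sm_sm_s^*-\frac nNI\Big\|\lesssim\frac{\sqrt{n(N+t)}+N+t}N .$$
If $n+t\le N$, then with the same probability their Gram matrix is within $O(\sqrt{(n+t)/N})$ of $I$.

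**(T5) Heavy-tailed sums** [18, Th. 3.1]. Let $X_1,\dots,X_S$ be independent, with $\|X_s\|_q\le q^j$ for all $q\ge2$. With probability at least $1-2e^{-t}$, $|\sum_s(X_s-\mathbb EX_s)|\lesssim\sqrt{St}+t^j$.

**(T6) Median of means** [19]. Given $n\ge\lceil8t\rceil$ independent copies of a variable with variance $\sigma^2$, the median of $\lceil8t\rceil$ block means is within $O(\sigma\sqrt{t/n})$ of the mean, with probability at least $1-e^{-t}$.

## Appendix B: Proofs of the remaining lemmas

### A. Proof of Lemma 4

Let $J_n$ denote the Bessel function. With $x^2=-4Kz$, we have $\phi(z)=(K-1)!\,(x/2)^{1-K}J_{K-1}(x)$. We use the following classical facts [20]: the product formula for $J_n$, the bound $j_{n,1}>n$ on its first positive zero, the bound $|J_n(x)|\le e^{|\operatorname{Im}x|}$, and, for fixed $n$, $|J_n(x)|=O(|x|^{-1/2}e^{|\operatorname{Im}x|})$.

The product formula reads $\phi(z)=\prod_i(1+\lambda_iz)$, with $\lambda_i=4K/j_{K-1,i}^2$. Comparing with (4) gives $\sum_i\lambda_i=1$ and $\sum_i\lambda_i^2=1/(K+1)$. Also $\lambda_i\le16/K$, by the bound on the first zero when $K\ge2$ and trivially when $K=1$. Since $k|\kappa_k|=\sum_i\lambda_i^k$, the upper bound follows. The lower bound is Jensen's inequality with weights $\lambda_i$.

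For (8), it suffices to prove
$$|\psi(z)|e^{-|z|}\le(1+|z|/K)^{-c_0K} \tag{19}$$
with $c_0\le1$. Indeed, square (19) and multiply by $e^{-(\rho-2|z|)}\le(1+(\rho-2|z|)/K)^{-c_0K}$.

The inequality $|1+w|^2e^{-2\operatorname{Re}w}\le e^{|w|^2}$ gives $|\psi(z)|\le e^{|z|^2/(2K+2)}$. For $|z|\le3K/2$, the left side of (19) is therefore at most $e^{-|z|/4}$, as required.

Now let $|z|\ge3K/2$ and $\alpha=|z|+\operatorname{Re}z$. The left side of (19) equals $|\phi(z)|e^{-\alpha}$. We have $|\operatorname{Im}x|=\sqrt{2K\alpha}\le\alpha+K/2$. By Stirling's bound,
$$|\phi(z)|e^{-\alpha}\le(K-1)!\,(K|z|)^{(1-K)/2}e^{K/2}\le e\sqrt Ke^{-K/2}(K/|z|)^{(K-1)/2}.$$
For $K\ge4$, this is at most $(1+|z|/K)^{-K/8}$.

For $K\le3$, write $\phi(z)=\mathbb Ee^{2\sqrt z\operatorname{Re}\xi_1}$, where $\xi_1$ is the first coordinate of $\xi$. Then $|\phi(z)|\le\phi(\alpha/2)\le e^{\alpha/2}$, and the first inequality is strict unless $\sqrt z$ is real. So $|\phi(z)|e^{-\alpha}$ is continuous and below $1$ on $|z|\ge3K/2$. It is $O(|z|^{-1/4})$ at infinity. Hence (19) holds for a small absolute $c_0$. ∎

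### B. Proof of Lemma 5

We have $\mathcal A\mathcal A^*=\sum_{n\in[N]}A_{e_n}A_{e_n}^*$. With probability $1-O(1/N)$, all entries of $\hat C$ have squared modulus $O(\log N)$. Conditionally on this event, the entries are still independent and circular, with variance $1-o(1)$. The summands are then independent and positive semidefinite, with norm $O(\log N)$ and mean $(1-o(1))\frac KLI$. The matrix Chernoff inequality [21] gives the first claim, with failure probability at most $2Le^{-c'KN/(L\log N)}=O(1/N)$.

It follows that $P\preceq\frac{2L}{KN}\mathcal A^*\mathcal A$. With probability $1-O(1/N)$, every row $\hat c_l$ of $\hat C$ has $\|\hat c_l\|^2\le2N$. In that case $\operatorname{Tr}_N(\mathcal A^*\mathcal A)=\sum_l\|\hat c_l\|^2b_lb_l^*\preceq2NI$, which gives the second claim. ∎

### C. Proof of Lemma 11

If $L\ge KN$, then $\|\Theta_a\|_F^2=K$ and $f_a(m)=|a^*m|^{2j}$. So assume the second range of (7).

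Since $\sum_{l'}|b_l^*b_{l'}|^2=K/L$, we have $\|\Theta_a\|_F^2\le\frac{4K}L\sum_l|(\hat Ca)_l|^4$. The average of these fourth powers has mean $2$ and variance $O(1/L)$, and $L\ge N$. By (T1), the first condition in (5) holds with the required probability.

Fix $m$, and let $\alpha=a^*m$ and $B_l=b_lb_l^*$. The variables $t_l=\overline{(\hat Ca)_l}(\hat Cm)_l-\alpha$ are independent and centered, with variance $1$. Using $\sum_{l'\ne l}B_lB_{l'}=(1-K/L)B_l$, we get $A_m^*\Theta_aA_m=|\alpha|^2I+E$, where
$$E=\sum_l2\operatorname{Re}(\bar\alpha t_l)B_l+(1-K/L)^{-1}\sum_{l\ne l'}\bar t_lt_{l'}B_lB_{l'} .$$
Terms with different index sets are uncorrelated. Moreover, $\operatorname{Tr}B_l=\|B_l\|_F=K/L$ and $|\operatorname{Tr}B_lB_{l'}|\le\|B_lB_{l'}\|_F=|b_l^*b_{l'}|K/L$.

Put $\tau^2=(|\operatorname{Tr}E|^2+\|E\|_F^2)/K^2$. Averaging over $C$ and a uniform $m$, and using (7),
$$\mathbb E\tau^2\lesssim\frac1{NL}+\frac K{L^2}\le\frac{2K}{L^2}\le\frac2{N^2\log^6N}.$$
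The quantity $\mathbb E_m\tau^2$ is a polynomial of degree $8$ in $\hat C$. By (T1) with $q=\log N$, it is $O((N\log N)^{-2})$ with probability $1-O(N^{-2j})$.

By (12) in dimension $K$, $\mathbb E_h|h^*Eh|^2\le\tau^2$. The binomial formula and (T1) then give
$$\big|f_a(m)-|\alpha|^{2j}\big|\lesssim\sum_{k=1}^j|\alpha|^{2(j-k)}\tau^k .$$
Since $\mathbb E_m|\alpha|^2=1/N$, Hölder's inequality and (T1) bound the $L^2$ norm of the right side by $O(N^{-j}/\log N)$. This proves the second condition in (5) for large $N$. ∎
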